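# Truthful Average Individual Fairness: Tiers, Generalization and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Average individual fairness (AIF) requires all individuals to have nearly the same error rate, where the rate is taken over a distribution of classification tasks. We ask whether it can be enforced when each task has an owner who supplies its labels and cares only about its accuracy. For mappings into the given hypothesis class it cannot: even with payments, truthfulness can raise the optimal fair error from nearly $0$ to nearly $1/2$. We then show that this cost disappears if individuals are sorted into logarithmically many random *tiers*, according to the errors they have suffered so far, and each owner picks whichever classifier she likes for each tier. The mechanism uses no payments and generalizes to new tasks and new individuals. It rests on a lossless reduction from weighted to unweighted optimization. Finally, we prove that the logarithmic overhead is optimal, both for tiers and for arbitrary menus of classifiers with prices.

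## 1 Introduction

Kearns, Roth and Sharifi-Malvajerdi (2019) observed that a person who is subject to many classification tasks has an error rate of their own, and proposed equalizing these rates across people. Their algorithm learns weights on a sample of individuals. Given the labels of a new task on that sample, it returns a mixture of classifiers that minimize *weighted* error. Each task thus gives up some accuracy to compensate people whom other tasks serve badly.

In the applications that motivate the definition, the tasks belong to different parties, such as the advertisers on a platform or the schools in a city. The owner of a task decides whom she regards as a positive example, and she gains nothing from correcting other owners' mistakes. A mapping from labels to classifiers is then a mechanism, and she will submit whichever labels get her the best classifier. This problem does not arise for a constraint such as statistical parity. There one can list the permitted classifiers and let the owner choose. Whether a classifier helps or hurts AIF, however, depends on the very labels that the owner reports.

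So we ask: *can AIF be achieved when every task is solved selfishly, and at what cost?*

### 1.1 Our Results

Write $\alpha$ for the tolerance on individual error rates and $\beta\le\alpha$ for the fraction of individuals who may be excepted.

1. *Impossibility in the original model.* Truthful fair mappings into the hypothesis class $\mathcal H$ can be essentially no better than random classification, even when the optimal fair error is arbitrarily small (Theorem 4.1). Leaving $\mathcal H$ does not suffice either, if no labels of new individuals are available (Theorem 4.2).

2. *A truthful mechanism with no loss of accuracy.* Suppose individuals can be sorted by their errors on earlier tasks. Then $O(\log(1/\beta))$ tiers make selfish learning fair, with error within $O(\alpha)$ of the best fair mapping into $\mathcal H$, truthful or not. In-sample fairness holds even for adversarial tasks and tie-breaking (Theorem 3.3). For random tasks, both guarantees generalize (Theorems 3.4 and 3.5).

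3. *Optimality.* Any error bounded away from $1/2$ can require $\Omega(\log(1/\beta))$ tiers (Theorem 4.3). Using $k$ tiers multiplies the description length of a classifier by at most $k$. For $\beta=\alpha$, every truthful mechanism needs a factor of the same order, whatever its form and whatever prices it charges (Theorem 4.4).

The main tool is Lemma 3.1, which applies to arbitrary losses. Place individuals on a line according to the logarithms of their weights, and cut the line with a Poisson process of rate one. Minimize the *unweighted* loss separately on each piece. The expected *weighted* loss is then at most the weighted optimum.

### 1.2 Additional Related Work

To our knowledge, incentives have not been studied for AIF. The closest work in motivation is that of Kannan et al. (2017), who pay myopic agents to act fairly in a bandit problem. Lechner et al. (2021) ask whether a representation can make downstream learners fair, including learners driven only by accuracy, and prove impossibility results for group fairness on each task. Dekel et al. (2010) and Meir et al. (2012) study agents who misreport labels to influence one shared predictor. Dwork et al. (2018) fit separate classifiers to fixed protected groups and choose them to optimize a joint objective.

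Reductions from fairness to unconstrained optimization (Agarwal et al., 2018; Hartman et al., 2024) assume an optimizer that accepts the designer's weights, which a selfish owner does not. Rejection sampling (Zadrozny et al., 2003) removes the weights but not the incentive to lie, since it fits on a biased sample and deploys on everyone.

We borrow several ideas. Exponential weights are from Freund and Schapire (1997). Random geometric weight classes appear, with a constant-factor loss, in approximation algorithms such as that of Epstein et al. (2011). The top weight of one of our tiers has an equal-revenue distribution, which also drives the market segmentations of Bergemann et al. (2015). Our lower bounds use the standard monotonicity condition for truthfulness (Rochet, 1987).

## 2 Model and Preliminaries

Individuals come from a finite set $\mathcal X$ with a distribution $\mathcal P$ of full support. None of our upper bounds depends on $|\mathcal X|$. A task is a function $f:\mathcal X\to\{\pm1\}$, and $\mathcal Q$ is a distribution over tasks. The hypothesis class $\mathcal H$ has VC dimension $d$ and contains both constant classifiers.

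We identify a randomized classifier with its mean $p:\mathcal X\to[-1,1]$, so that $p(x)=0$ is a coin flip. Its error on $x$ and its overall error are
$$\ell_{f,p}(x)=\frac{1-f(x)p(x)}2,\qquad \mathrm{err}_f(p)=\mathbb E_{x\sim\mathcal P}\,\ell_{f,p}(x).$$
A *mapping* $\psi$ assigns a randomized classifier $\psi_f$ to each task. It is *proper* if every $\psi_f$ is a mixture of members of $\mathcal H$.

### 2.1 Fairness and Truthfulness

**Definition 2.1 (AIF; Kearns et al., 2019).** Let $\mathcal E(x,\psi)=\mathbb E_{f\sim\mathcal Q}\,\ell_{f,\psi_f}(x)$ and $\mathrm{err}(\psi)=\mathbb E_{x\sim \mathcal P}\,\mathcal E(x,\psi)$. The mapping $\psi$ is *$(\alpha,\beta)$-AIF* if, for some $\gamma$,
$$\Pr_{x\sim\mathcal P}\big[\,|\mathcal E(x,\psi)-\gamma|>\alpha\,\big]\le\beta .$$

Let $\mathrm{OPT}(\alpha)$ be the least error of a proper $(\alpha,0)$-AIF mapping. We will compete with
$$\gamma^\star=\min_{\psi\text{ proper}}\ \max_x\ \mathcal E(x,\psi).$$
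The individual rates of an $(\alpha,0)$-AIF mapping differ by at most $2\alpha$. Hence $\gamma^\star\le\mathrm{OPT}(\alpha)+2\alpha$ for every $\alpha\ge0$.

**Definition 2.2 (Truthfulness).** A mapping is *$\xi$-truthful with prices* if there is a real function $\pi$ such that, for all tasks $f,g$,
$$\mathrm{err}_f(\psi_f)+\pi(f)\le \mathrm{err}_f(\psi_g)+\pi(g)+\xi .$$
We omit $\xi$ when it is zero. If also $\pi\equiv0$, the mapping is *truthful*. The *menu* of a mapping is its range.

The mapping $\psi_f=f$ is truthful and perfect, but it needs every label of a new task and so does no learning. We want menus not much richer than $\mathcal H$, so that a small sample suffices to choose from them.

### 2.2 Tiers

**Definition 2.3 (Tiering).** A *tiering* $\Pi$ with $k$ tiers is a partition of $\mathcal X$ into tiers $S_1,\dots,S_k$ and a possibly empty set $S_0$. The mapping $\psi^\Pi$ flips a coin on $S_0$. On each tier it uses a member of $\mathcal H$ with least error on that tier, breaking ties by a fixed order.

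The mapping $\psi^\Pi$ gives each owner her favorite among at most $|\mathcal H|^k$ classifiers, so it is truthful. A lottery over tierings, drawn independently of the report, is truthful for every outcome of the draw.

For a function $u$ and a set $S$, we write $\mathcal P[u;S]=\sum_{x\in S}\mathcal P(x)u(x)$.

## 3 Learning subject to Truthful AIF

We first show how to make a selfish owner respect given weights, and then how to choose the weights. Proofs are in the Appendix.

### 3.1 A Reductions Approach: From Weights to Tiers

Suppose the weights are positive and span a ratio $R$. Grouping individuals whose weights agree to within a factor $1+\alpha$ loses at most that factor in weighted error, but takes about $(\ln R)/\alpha$ tiers. The following subroutine takes about $\ln R$ tiers and loses nothing.

> **Subroutine 1: TIERS$(A,w)$**
>
> **Input:** a set $A\subseteq\mathcal X$ and weights $w:A\to(0,\infty)$.
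>
> 1. List the distinct weights as $v_1<\dots<v_r$.
> 2. Independently for each $i<r$, cut between $v_i$ and $v_{i+1}$ with probability $1-v_i/v_{i+1}$.
>
> **Output:** the partition of $A$ in which two individuals share a tier when no cut separates their weights.

**Lemma 3.1 (Lossless Reduction).** *Let $\mathcal L$ be any finite family of real functions on $A$, and let $\varepsilon\ge0$. After the partition is drawn, let each tier $S$ be assigned any $\ell_S\in\mathrm{conv}(\mathcal L)$ with*
$$\mathcal P[\ell_S;S]\le\min_{\ell\in\mathcal L}\mathcal P[\ell;S]+\varepsilon\mathcal P(S).$$
*Put $\kappa_w=1+\ln(v_r/v_1)$. The expected number of tiers is at most $\kappa_w$, and*
$$\mathbb E\sum_S\mathcal P[w\ell_S;S]\ \le\ \min_{\ell\in\mathcal L}\mathcal P[w\ell;A]+\varepsilon\kappa_w\,\mathcal P[w;A].\tag{1}$$

Within a tier, the owner can harm the weighted objective by favoring the members of low weight. But if those members can be served especially well, that gain is collected whenever a cut gives them a tier of their own. The cut probabilities make the two effects cancel. They cannot be lowered, for any pair of individuals.

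**Proposition 3.2.** *Let $\mathcal P$ be uniform on $A$. Suppose a random partition satisfies (1), with $\varepsilon=0$, for every $\mathcal L$ and every choice of minimizers. Then individuals with $w(x)\le w(y)$ share a tier with probability at most $w(x)/w(y)$. TIERS attains this bound for all pairs simultaneously.*

### 3.2 Tier-Learn: Implementation and In-sample Guarantees

The algorithm processes $m$ tasks in order, each with its own owner. It keeps a count $L_t(x)$ of the errors suffered by $x$, in which a coin flip counts as half an error. Individuals whose count is far too low receive coin flips. A small set whose count is far too high is retired, which keeps the range of weights bounded.

> **Algorithm 2: Tier-Learn**
>
> **Input:** $0<\beta\le\alpha\le1/2$ and tasks $f_1,\dots,f_m$.
>
> Set $W=(m+1)/\beta$, $L_1\equiv0$ and $A_0=\mathcal X$. For $t=1,\dots,m+1$:
>
> 1. Set $Z_t=\mathcal P[e^{\alpha L_t};A_{t-1}]$ and $w_t=e^{\alpha L_t}/Z_t$.
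> 2. Set $A_t=\{x\in A_{t-1}:w_t(x)\le W\}$. If $t=m+1$, stop.
> 3. Set $B_t=\{x\in A_t:w_t(x)\ge\alpha\}$. Let $\Pi_t$ have the tiers TIERS$(B_t,w_t)$, with $S_0=\mathcal X\setminus B_t$.
> 4. The owner of $f_t$ picks a member of $\mathcal H$ for each tier. Call the resulting classifier $p_t$.
> 5. Set $L_{t+1}=L_t+\ell_{f_t,p_t}$.
>
> **Output:** the level $\widehat\gamma=\dfrac{\ln Z_{m+1}}{\alpha m}$ and the mapping $\widehat\psi=\dfrac1m\displaystyle\sum_{t=1}^m\psi^{\Pi_t}$.

Let $\kappa=1+\ln(W/\alpha)$. By Lemma 3.1, each round has at most $\kappa$ tiers in expectation.

**Assumption 3.1.** Throughout this section, $0<\delta<1$ and $\alpha^2m\ge\kappa+2\ln(2/\delta)$.

The assumption holds for some $m=O(\alpha^{-2}\log(1/(\beta\delta)))$. With that choice, $\kappa=O(\log(1/\beta)+\log\log(3/\delta))$.

Call an owner *$\varepsilon$-optimal* if, given the past, her task and the tiering, her expected error conditional on each tier is within $\varepsilon$ of the best in $\mathcal H$. This includes an owner who learns from $\widetilde O(d/\varepsilon^2)$ random examples per tier, with the errors in step 5 observed afterwards.

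**Theorem 3.3 (In-sample Accuracy and Fairness).** *Suppose every owner is $\alpha/(2\kappa)$-optimal. Each $f_t$ may be chosen by an adversary who sees all earlier rounds, but not the cuts of round $t$. Then $\mathcal P(A_{m+1})\ge1-\beta$, and with probability at least $1-\delta$,*
$$\widehat\gamma-4\alpha\ \le\ \frac{L_{m+1}(x)}m\ \le\ \widehat\gamma+\alpha\qquad\text{for all }x\in A_{m+1}.$$
*If the tasks are independent draws from $\mathcal Q$, then on the same event $\widehat\gamma\le\gamma^\star+3\alpha$.*

### 3.3 Generalization Theorems

Now let the tasks be independent draws from $\mathcal Q$, and take $p_t=\psi^{\Pi_t}_{f_t}$. The output $\widehat\psi$ offers a new owner one of the $m$ stored tierings at random. It is no longer updated, so it is truthful even for owners of many tasks.

**Theorem 3.4 (Generalization over $\mathcal Q$).** *With probability at least $1-3\delta$, the truthful mapping $\widehat\psi$ uses at most $2\kappa$ tiers on average, is $(5\alpha,2\beta)$-AIF, and satisfies*
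$$\mathrm{err}(\widehat\psi)\le\gamma^\star+7\alpha\le\mathrm{OPT}(\alpha)+9\alpha .$$

For $n$ equally weighted individuals and constant $\delta$, taking $\beta=\min\{\alpha,1/(3n)\}$ gives fairness for everyone with $O(\log(n/\alpha))$ tiers.

Next, run the algorithm on the empirical distribution $\widehat{\mathcal P}$ of a *panel* of $n$ independent draws from $\mathcal P$. Every decision about an individual compares their count with a threshold; we put each cut immediately above the lower of the two panel counts it separates. The run can therefore be replayed for any new $x$ whose labels $f_1(x),\dots,f_m(x)$ are known, using the panel's thresholds and classifiers. In a round with no tiers, everyone receives a coin flip. This extends $\widehat\psi$ to $\mathcal X$, and a new task needs labels only on the panel.

**Theorem 3.5 (Simultaneous Generalization over $\mathcal P$ and $\mathcal Q$).** *For a sufficiently large absolute constant $C$, suppose*
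$$n\ge C\,\frac{\kappa md\log(mn)+\log(1/\delta)}{\beta^2}.$$
*With probability at least $1-4\delta$, the extended mapping is $(5\alpha,3\beta)$-AIF and has error at most $\gamma^\star+8\alpha$, with respect to $(\mathcal P,\mathcal Q)$. It is always truthful with respect to $\widehat{\mathcal P}$. For each fixed task, with probability at least $1-2\delta$, no misreport lowers its error under $\mathcal P$ by more than $2\beta$.*

## 4 Lower Bounds

Our mechanism departs from the model of Kearns et al. (2019) in two ways: it uses several classifiers per task, and it uses individual histories. Both departures are necessary.

**Theorem 4.1 (Proper Mappings).** *For every integer $J\ge1$ there is an instance with $\mathrm{OPT}(0)\le1/(J+1)$ on which every proper $(\alpha,\beta)$-AIF mapping that is $\xi$-truthful with prices has*
$$\mathrm{err}(\psi)\ge\tfrac12-2\alpha-(2J+1)(2\beta+\xi).$$

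Any rule that minimizes $\mathrm{err}_f(p)+R(p)$ over a fixed set of mixtures is truthful with prices $\pi(f)=R(\psi_f)$. So the theorem also rules out enforcing AIF usefully by restricting $\mathcal H$ or by adding a label-independent penalty.

A *panel learner* sees $n$ random individuals and their labels on any number of random tasks. It outputs a mapping, possibly improper, that depends on a task only through its labels on the panel. It sees no labels of anyone else.

**Theorem 4.2 (No Histories).** *Let $\mathcal H$ consist of the two constants, and fix $n$ and $\xi,\delta\in(0,1)$. On a large enough $\mathcal X$, every panel learner has an instance with $\mathrm{OPT}(0)\le3/8$ on which the following holds with probability at least $1-\delta$. If its output is $(\alpha,\beta)$-AIF and $\xi$-truthful with prices, then its error is at least $\frac12-2\alpha-10\beta-3\xi$.*

The remaining bounds hold even for a designer who knows $\mathcal P$ and $\mathcal Q$.

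**Theorem 4.3 (Number of Tiers).** *For every integer $K\ge1$ there is an instance with $\mathrm{OPT}(0)\le1/4$ on which every $(\alpha,\beta)$-AIF lottery over tierings, with $k$ tiers on average, has error at least*
$$\frac12-\frac{3k}{2K}-2\alpha-2\cdot3^K\beta .$$

For example, let $\alpha\le1/50$, let $\beta$ be small, and take $K=\lfloor\log_3(1/(50\beta))\rfloor$. Then error $0.4$ already requires $k=\Omega(\log(1/\beta))$, matching Theorem 3.4.

**Theorem 4.4 (Arbitrary Menus).** *For every integer $K\ge1$ and $\alpha=8^{-K-3}$ there is an instance with the following property. Take any lottery over mappings, possibly improper, each truthful with prices. Let $M$ be the menu size of the mapping drawn. If the lottery is $(\alpha,\alpha)$-AIF with error at most $\mathrm{OPT}(0)+\alpha$, then*
$$\mathbb E\ln M\ge\frac K{22}\ln|\mathcal H|.$$

Theorem 3.4, with both parameters set to $\alpha/7$, meets these requirements with $\mathbb E\ln M=O(\log(1/\alpha))\ln|\mathcal H|$. The worst-case cost of truthfulness in description length is therefore a factor $\Theta(\log(1/\alpha))$.

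We leave open whether general menus can improve on tiers when $\beta$ is superpolynomially smaller than $\alpha$. We also do not treat the false positive variant of AIF.

## References

Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., and Wallach, H. (2018). A reductions approach to fair classification. *ICML*.

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19.

Bergemann, D., Brooks, B., and Morris, S. (2015). The limits of price discrimination. *American Economic Review*, 105.

Dekel, O., Fischer, F., and Procaccia, A. D. (2010). Incentive compatible regression learning. *Journal of Computer and System Sciences*, 76.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Dwork, C., Immorlica, N., Kalai, A. T., and Leiserson, M. (2018). Decoupled classifiers for group-fair and efficient machine learning. *Conference on Fairness, Accountability and Transparency*.

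Epstein, L., Levin, A., Mestre, J., and Segev, D. (2011). Improved approximation guarantees for weighted matching in the semi-streaming model. *SIAM Journal on Discrete Mathematics*, 25.

Freund, Y. and Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55.

Hartman, E., Aumann, Y., Hassidim, A., and Segal-Halevi, E. (2024). Reducing leximin fairness to utilitarian optimization. arXiv:2409.10395.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Kannan, S., Kearns, M., Morgenstern, J., Pai, M., Roth, A., Vohra, R., and Wu, Z. S. (2017). Fairness incentives for myopic agents. arXiv:1705.02321.

Kearns, M., Roth, A., and Sharifi-Malvajerdi, S. (2019). Average individual fairness: Algorithms, generalization and experiments. arXiv:1905.10607.

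Lechner, T., Ben-David, S., Agarwal, S., and Ananthakrishnan, N. (2021). Impossibility results for fair representations. arXiv:2107.03483.

Meir, R., Procaccia, A. D., and Rosenschein, J. S. (2012). Algorithms for strategyproof classification. *Artificial Intelligence*, 186.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16.

Zadrozny, B., Langford, J., and Abe, N. (2003). Cost-sensitive learning by cost-proportionate example weighting. *ICDM*.

# Appendix

## A Proofs of Section 3

### A.1 Preliminary Tools

**Theorem A.1 (Hoeffding, 1963; Azuma, 1967).** *Let $M_0=0,M_1,\dots,M_m$ be a martingale. Suppose each increment lies, given the past, in an interval of length $1$. Then $\Pr[\max_t|M_t|\ge\lambda]\le2e^{-2\lambda^2/m}$.*

**Theorem A.2 (Vapnik–Chervonenkis and Sauer; see Devroye et al., 1996, Chapters 12–13).** *Suppose a family of sets has at most $G$ traces on any $n$ points. For $n$ independent draws from $\mathcal P$,*
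$$\Pr\Big[\sup_S|\widehat{\mathcal P}(S)-\mathcal P(S)|>\beta\Big]\le8Ge^{-n\beta^2/32}.$$
*For a family of VC dimension $d$, one may take $G=(n+1)^d$.*

### A.2 The Reduction

*Proof of Lemma 3.1.* The expected number of tiers is $1+\sum_{i<r}(1-v_i/v_{i+1})$. This is at most $\kappa_w$ because $1-1/z\le\ln z$.

Let $I_{ij}=\{x\in A:v_i\le w(x)\le v_j\}$ and $V_{ij}=\min_{\ell\in\mathcal L}\mathcal P[\ell;I_{ij}]$. If $S=I_{ij}$ is a tier, summation by parts gives
$$\begin{aligned}
\mathcal P[w\ell_S;S]&=v_j\,\mathcal P[\ell_S;I_{ij}]-\sum_{q=i}^{j-1}(v_{q+1}-v_q)\,\mathcal P[\ell_S;I_{iq}]\\
&\le \Big(v_jV_{ij}-\sum_{q=i}^{j-1}(v_{q+1}-v_q)V_{iq}\Big)+\varepsilon v_j\mathcal P(S).
\end{aligned}\tag{2}$$

Condition on a tier starting at index $i$, and let $j$ be its random last index. By independence of the cuts, $\Pr[j\ge q]=v_i/v_q$ for $i\le q\le r$. Take the expectation of the parenthesis in (2). For $i\le q<r$, the coefficient of $V_{iq}$ is
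$$v_q\Big(\frac{v_i}{v_q}-\frac{v_i}{v_{q+1}}\Big)-(v_{q+1}-v_q)\frac{v_i}{v_{q+1}}=0 .$$
The coefficient of $V_{ir}$ is $v_r\cdot v_i/v_r=v_i$.

Set $v_0=0$. A tier starts at $i$ with probability $1-v_{i-1}/v_i$. So for every $\ell\in\mathcal L$, the expected sum of the parentheses over all tiers is
$$\sum_{i=1}^r(v_i-v_{i-1})V_{ir}\le\sum_{i=1}^r(v_i-v_{i-1})\,\mathcal P[\ell;I_{ir}]=\mathcal P[w\ell;A].$$

Finally, if $w(x)=v_i$, the largest weight in the tier of $x$ has expectation
$$v_i+\sum_{q=i}^{r-1}(v_{q+1}-v_q)\frac{v_i}{v_{q+1}}\le\kappa_w\,w(x).$$
Hence the last terms of (2) have expected sum at most $\varepsilon\kappa_w\mathcal P[w;A]$. ∎

*Proof of Proposition 3.2.* For $x\ne y$, take $\mathcal L=\{\mathbf 1_x,\mathbf 1_y\}$. If $x$ and $y$ are separated, every tier has loss zero. If they share a tier, break the tie there in favor of $\mathbf 1_y$. Inequality (1) becomes $\Pr[x,y\text{ share a tier}]\cdot w(y)\le w(x)$. Under TIERS, the probabilities of making no cut between the two weights telescope to $w(x)/w(y)$. ∎

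### A.3 In-sample Guarantees

*Proof of Theorem 3.3.* Since $\mathcal P[w_t;A_{t-1}]=1$, each execution of step 2 removes mass at most $1/W$. Thus $\mathcal P(A_{m+1})\ge1-\beta$, and every $Z_t$ is positive.

Let $c_t=\alpha^{-1}\ln Z_t$, so that $c_1=0$, $c_{m+1}=m\widehat\gamma$, and
$$L_t(x)=c_t+\alpha^{-1}\ln w_t(x).\tag{3}$$
Let $Y_t=\mathcal P[w_t\ell_{f_t,p_t};A_t]\in[0,1]$. Convexity of the exponential gives $Z_{t+1}/Z_t\le1+(e^\alpha-1)Y_t$. Since $e^\alpha-1\le\alpha+\alpha^2$,
$$c_{t+1}-c_t\le Y_t+\alpha .$$

Condition on the past and on $f_t$. Apply Lemma 3.1 on $B_t$, with $\ell_S$ the owner's expected loss function on tier $S$. The weights there lie in $[\alpha,W]$, so the $\varepsilon$ term in (1) is at most $\alpha/2$. The coin flips on $A_t\setminus B_t$ add at most $\alpha/2$. Therefore
$$\mathbb E[Y_t\mid\text{past},f_t]\le\min_{h\in\mathcal H}\mathcal P[w_t\ell_{f_t,h};B_t]+\alpha .$$
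The minimum is at most $1/2$, because $\mathcal H$ contains both constants. If $f_t\sim\mathcal Q$ independently of the past, its expectation is at most $\gamma^\star$, by comparison with a mapping that attains $\gamma^\star$. So $\mathbb E[Y_t\mid\text{past}]\le g+\alpha$ holds with $g=1/2$ always, and with $g=\gamma^\star$ for independent tasks.

By Theorem A.1 and Assumption 3.1, with probability at least $1-\delta$ all partial sums of $Y_t-\mathbb E[Y_t\mid\text{past}]$ are at most $\alpha m/2$ in absolute value. On this event,
$$c_{m+1}-c_s\le(m+1-s)\,g+3\alpha m\qquad(1\le s\le m+1).\tag{4}$$
Taking $s=1$ proves the bound on $\widehat\gamma$.

Now let $x\in A_{m+1}$. By (3),
$$L_{m+1}(x)\le c_{m+1}+\alpha^{-1}\ln W\le c_{m+1}+\alpha m.$$
For the lower bound, let $s\le m+1$ be the last index with $w_s(x)\ge\alpha$. It exists because $w_1\equiv1$. In rounds $s+1,\dots,m$ the individual receives coin flips. By (3), and then (4) with $g=1/2$,
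$$\begin{aligned}
L_{m+1}(x)&\ge c_s-\frac{\ln(1/\alpha)}\alpha+\frac{m-s}2\\
&\ge c_{m+1}-3\alpha m-\frac12-\frac{\ln(1/\alpha)}\alpha\ \ge\ c_{m+1}-4\alpha m .
\end{aligned}$$
The last step uses $\frac12+\alpha^{-1}\ln(1/\alpha)\le\kappa/\alpha\le\alpha m$. ∎

### A.4 Generalization

*Proof of Theorem 3.4.* Let $k_t$ be the number of tiers in round $t$. Given the past, it is either zero, or one plus a sum of independent Bernoulli variables with total mean at most $\kappa-1$. So $\mathbb E[2^{k_t}\mid\text{past}]\le e^\kappa$. Markov's inequality and $m\ge8\ln(2/\delta)$ give
$$\Pr\Big[\sum_tk_t>2\kappa m\Big]\le(e/4)^{\kappa m}\le\delta.\tag{5}$$

Fix $x$. The task $f_t$ is independent of $\Pi_t$ and the past, so the variables $\ell_{f_t,p_t}(x)-\mathcal E(x,\psi^{\Pi_t})$ are martingale differences. By Theorem A.1,
$$\big|L_{m+1}(x)/m-\mathcal E(x,\widehat\psi)\big|\le\alpha\tag{6}$$
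fails with probability at most $2e^{-2\alpha^2m}\le\beta\delta$. By Markov's inequality, with probability at least $1-\delta$ it fails on a set of mass at most $\beta$.

Combine this with Theorem 3.3. Outside a set of mass $2\beta$, we have $\mathcal E(x,\widehat\psi)\in[\widehat\gamma-5\alpha,\widehat\gamma+2\alpha]$. It follows that $\mathrm{err}(\widehat\psi)\le\gamma^\star+5\alpha+2\beta\le\gamma^\star+7\alpha$. ∎

*Proof of Theorem 3.5.* Apply Theorem 3.3 to $\widehat{\mathcal P}$. Restricting to the panel can only decrease $\gamma^\star$.

Condition on the tasks, which are independent of the panel. A *transcript* lists the thresholds and classifiers of all rounds. Consider all transcripts with at most $2\kappa m$ tiers in total. By (5), the actual transcript is one of them with probability at least $1-\delta$.

Counts are multiples of $1/2$ in $[0,m]$, so each threshold has $O(m)$ inequivalent values. The replay for $x$ uses each classifier only through its value at $x$. Consider the sets $\{x:L_{m+1}(x)\notin I\}$, over all these transcripts and all intervals $I$. By Sauer's bound they have at most $(mn)^{O(\kappa md)}$ traces on $n$ points. By Theorem A.2, with probability at least $1-\delta$ their masses under $\mathcal P$ and $\widehat{\mathcal P}$ all differ by at most $\beta$. The bounds of Theorem 3.3 then hold outside a set of $\mathcal P$-mass $2\beta$.

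Conditional on the panel, the proof of (6) applies to every $x\in\mathcal X$. This adds $\beta$ to the exceptional mass and $\delta$ to the failure probability. Fairness and accuracy follow as before.

Every report produces a classifier available under the drawn tiering, and the true report minimizes the error on the panel. This is truthfulness for $\widehat{\mathcal P}$.

For the last claim, fix $f$. Consider the sets $\{x\notin S_0:p(x)\ne f(x)\}$, where $p$ is available under some tiering of a transcript as above. Each is specified by a transcript, a round and at most $2\kappa m$ further classifiers, so the same trace bound applies. With probability at least $1-2\delta$, every difference in error between two classifiers available under the same $\Pi_t$ is estimated on the panel to within $2\beta$. ∎

## B Proofs of Section 4

In each construction $\mathcal X$ is divided into groups. Group $i$ has mass $\mu_i$, and $\mathcal P$ is uniform within it. We write $\langle\cdot,\cdot\rangle$ for the inner product under $\mathcal P$ and $\langle\cdot,\cdot\rangle_i$ for the inner product conditional on group $i$. The *advantage* of group $i$ is $\mathrm{adv}_i=\mathbb E_f\langle f,\psi_f\rangle_i$, so its average error is $(1-\mathrm{adv}_i)/2$.

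**Lemma B.1.** *If $\psi$ is $(\alpha,\beta)$-AIF, then for every group $i$,*
$$\mathrm{err}(\psi)\ge\frac{1-\mathrm{adv}_i}2-2\alpha-\frac{2\beta}{\mu_i}.\tag{7}$$
*If $\psi$ is $\xi$-truthful with prices, then for all $f,g$,*
$$\langle f-g,\psi_f-\psi_g\rangle\ge-4\xi.\tag{8}$$

*Proof.* We may assume $\beta<1$. Let $\gamma$ be as in Definition 2.1. Since rates lie in $[0,1]$, we have $\mathrm{err}(\psi)\ge\gamma-\alpha-\beta$, while group $i$ has average error at most $\gamma+\alpha+\beta/\mu_i$. This gives (7). For (8), add the inequalities of Definition 2.2 for $(f,g)$ and $(g,f)$. ∎

### B.1 Proof of Theorem 4.1: Proper Mappings

Let $\mathcal X=\{0,\dots,J\}\times\{\pm1\}^J$, with $\mu_0=1/(2J+1)$ and $\mu_j=2\mu_0$ for $j\ge1$. For $j\in[J]$ and $s\in\{\pm1\}$, define
$$f_{j,s}(i,z)=\begin{cases}sz_j&i\in\{0,j\},\\ z_j&\text{otherwise.}\end{cases}$$
Let $\mathcal Q$ be uniform on these tasks. Let $h_{j,s}$ be $f_{j,s}$ with its sign reversed on group $j$. The class $\mathcal H$ consists of these classifiers and the constants.

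On task $f_{j,s}$, the classifier $h_{j,s}$ errs exactly on group $j$, and $h_{j,-s}$ errs exactly on group $0$. Using them with probabilities $J/(J+1)$ and $1/(J+1)$ gives everyone the rate $1/(J+1)$.

Every $h\in\mathcal H$ satisfies $\langle z_j,h\rangle_j=-\langle z_j,h\rangle_0$, with both sides zero unless $h=h_{j,\pm1}$. If $\psi$ is proper, the same identity holds for $q_j=\psi_{f_{j,1}}-\psi_{f_{j,-1}}$. By (8),
$$-4\xi\le\langle f_{j,1}-f_{j,-1},q_j\rangle=2(\mu_0-\mu_j)\langle z_j,q_j\rangle_0=-2\mu_0\langle z_j,q_j\rangle_0 .$$
Hence $\mathrm{adv}_0=\frac1{2J}\sum_j\langle z_j,q_j\rangle_0\le\xi/\mu_0$. Apply (7) to group $0$. ∎

### B.2 Proof of Theorem 4.2: No Histories

Let $\mathcal P$ be uniform on $[N]$. Assign individuals independently to groups $0,1,2$ with probabilities $\frac15,\frac25,\frac25$. Let $g_i$ equal $-1$ on group $i$ and $+1$ elsewhere. For each sign $s$, let $\mathcal Q$ give probability $1/4$ to $sg_0$ and probability $1/8$ to each of $sg_1$ and $sg_2$.

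Suppose all groups are nonempty. Send $sg_0$ to the constant $s/2$, and send $sg_1$ and $sg_2$ to the constant $s$. Every individual then has error rate $3/8$.

Condition on the panel, the groups of its members, the indices $(s,i)$ of the training tasks, and the learner's coins. This fixes the six classifiers $\psi_{sg_i}$, while all other group assignments remain independent. Let $b_{s,i}$ be the mean of $s\psi_{sg_i}$ over $\mathcal X$. By Theorem A.1, with probability $1-o(1)$ as $N\to\infty$, the following hold:

- the group masses are within $o(1)$ of $\frac15,\frac25,\frac25$;
- each $s\psi_{sg_i}$ has mean $b_{s,i}+o(1)$ on every group.

These estimates are uniform over learners.

The mean of $g_0$ is $\frac35+o(1)$, and the means of $g_1$ and $g_2$ are $\frac15+o(1)$. For $i=1,2$, inequality (8) applied to $sg_0$ and $sg_i$ gives $\frac25(b_{s,0}-b_{s,i})\ge-4\xi-o(1)$. Therefore
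$$\mathrm{adv}_0=\sum_s\Big(\frac{b_{s,1}+b_{s,2}}8-\frac{b_{s,0}}4\Big)+o(1)\le5\xi+o(1).$$
For large $N$, (7) gives the stated bound. Averaging over assignments yields a fixed one, with nonempty groups, for which the conclusion has probability at least $1-\delta$. ∎

### B.3 Proof of Theorem 4.3: Number of Tiers

**The instance.** There are $K$ groups, with $\mu_i\propto3^{-i}$, so $\mu_i\ge3^{-K}$. Let $N$ be a large multiple of $4$. Each group consists of all pairs $(\sigma,e)\in\{\pm1\}^N\times\{\pm1\}^N$ in which $e$ has exactly $N/4$ negative entries. The tasks are $f_r=\sigma_r$, with $r$ uniform in $[N]$. Besides the constants, $\mathcal H$ contains, for $r\in[N]$ and $j\in[K+1]$,
$$h_{r,j}=\begin{cases}\sigma_re_r&\text{on groups }i<j,\\ \sigma_r&\text{on group }j,\\ 1&\text{on groups }i>j.\end{cases}$$
The mapping $f_r\mapsto h_{r,K+1}$ gives everyone the rate $1/4$.

**A fixed tier is nearly uncorrelated with a random task.** Fix any $S\subseteq\mathcal X$. Let $u_i$ be the fraction of group $i$ that it contains, and put $u_{K+1}=\mu_{K+1}=0$. Let $\Delta_r$ be the maximum of $|\langle\mathbf 1_S,\varphi\rangle_i|$ over all groups $i$ and all
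$$\varphi\in\{e_r-\tfrac12,\ \sigma_r\}\cup\{\sigma_r\sigma_{r'},\ \sigma_r\sigma_{r'}e_{r'}:r'\ne r\}.$$
The Gram matrix of the functions $e_r-\frac12$ has norm $\frac{3N}{4(N-1)}\le1$. The other functions form five orthonormal families, once we separate $r<r'$ from $r>r'$. Bessel's inequality gives $\sum_r\Delta_r^2\le6K$. Hence $\mathbb E_r\Delta_r\le\sqrt{6K/N}$ for every $S$.

**One tier contributes bounded total advantage.** Let $h$ be optimal on $S$ for $f_r$, and put $T_r=\sum_i\langle\mathbf 1_Sf_r,h\rangle_i$. If $h$ is not of the form $h_{r,j}$, then $T_r\le K\Delta_r$.

Suppose $h=h_{r,j}$. Up to an error of $\Delta_r$, the $i$th summand is $u_i/2$ for $i<j$, is $u_j$ for $i=j$, and is $0$ for $i>j$. Since $h$ is at least as accurate on $S$ as $h_{r,l}$, for each $l<j$ we have
$$\tfrac12\mu_lu_l\le\tfrac12\sum_{l<i<j}\mu_iu_i+\mu_ju_j+2\Delta_r .$$
It follows that
$$u_l\le\sum_{l<i<j}3^{l-i}u_i+2\cdot3^{l-j}+4\cdot3^K\Delta_r .$$
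Sum over $l<j$ and write $U=\sum_{l<j}u_l$. This gives $U\le U/2+1+4K3^K\Delta_r$. Therefore
$$T_r\le U/2+u_j+K\Delta_r\le2+5K3^K\Delta_r .$$

For large $N$ we thus have $\mathbb E_rT_r\le3$ for every $S$. Coin flips contribute no advantage. Summing over tiers and averaging over the lottery gives $\sum_i\mathrm{adv}_i\le3k$. Apply (7) to a group with $\mathrm{adv}_i\le3k/K$. ∎

### B.4 Proof of Theorem 4.4: Arbitrary Menus

The construction hides a fair classifier among decoys. Each decoy is better than it for one group, equally good for all heavier groups, and useless for all lighter ones.

**The instance.** Let $\mathcal X=[K]\times\{\pm1\}^N$ with $\mu_i\propto4^{-i}$, so $\mu_i\ge4^{-K}$. Let $\mathcal H$ consist of the constants and the $2N$ literals $\pm z_1,\dots,\pm z_N$.

There are $K+1$ *levels*, and level $l$ has $D_l=2^{K+1-l}$ *slots*. Put $C_{il}=0,2,1$ for $l<i$, $l=i$, $l>i$ respectively. Then $\sum_lC_{il}D_l\le3D_i$. Let $a=2^{-K-2}$.

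To draw a task, fill each slot $s$ with an independent uniform literal $\theta_s$. Then draw the labels $f(i,z)$ independently, with means
$$F_\theta(i,z)=a\sum_{l}C_{il}\sum_{s\text{ in level }l}\theta_s(z)\in[-1,1].$$
Let $\star$ be the only slot of level $K+1$. The proper mapping $f\mapsto\mathbb E[\theta_\star\mid f]$ gives every individual $x$ the advantage $\mathbb E[F_\theta(x)\theta_\star(x)]=a$. So $\mathrm{OPT}(0)\le(1-a)/2$.

Take a lottery as in the theorem, and put $\Lambda=\mathbb E\ln M$. We may assume $\Lambda\le K\ln|\mathcal H|$. Below, expectations include the lottery, and $o(1)$ refers to $N\to\infty$ with $K$ fixed, uniformly over such lotteries. Define
$$V_{il}=\frac1{D_l}\sum_{s\text{ in level }l}\mathbb E\langle\theta_s,\psi_f\rangle_i,\qquad y_i=\sum_lC_{il}D_lV_{il}.$$

**Step 1: fairness makes every $y_i$ large.** For fixed $\theta$ and $p$, the variable $\langle f-F_\theta,p\rangle_i$ is sub-Gaussian with variance proxy $2^{-N}$. Its largest absolute value over a menu of size $M$ has expectation at most $\sqrt{2^{1-N}\ln(2M)}$. By Jensen's inequality,
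$$\mathbb E\,|\langle f-F_\theta,\psi_f\rangle_i|=o(1).\tag{9}$$
So $\mathrm{adv}_i=ay_i+o(1)$. By (7), $\mathrm{adv}_i\ge a-6\alpha-4^{K+1}\alpha>a/2$. Thus $y_i\ge1/2$ for large $N$.

**Step 2: a small menu correlates with few slots.** Say that $p$ *names* a literal if their inner product on some group exceeds $N^{-1/4}$ in absolute value. By Bessel's inequality, $p$ names at most a fraction $K/\sqrt N$ of the literals.

Let $R_p$ count the slots whose literal is named by $p$, and let $D=\sum_lD_l$. For fixed $p$, independence of the slots gives $\mathbb E\,N^{R_p/2}\le(1+K)^D$. Summing over a menu and applying Jensen's inequality,
$$\mathbb E_\theta\max_pR_p\le\frac{2\ln M+2D\ln(1+K)}{\ln N}.$$
Let $r_j$ be the expected number of level-$j$ slots named by $\psi_f$. Then
$$\sum_jr_j\le\frac{2\Lambda}{\ln N}+o(1),\qquad D_j|V_{ij}|\le r_j+o(1)\ \text{ for all }i,j.\tag{10}$$

**Step 3: truthfulness forces many slots to be named.** Let $j<l$. Obtain $\theta'$ from $\theta$ by exchanging the contents of a fixed level-$j$ slot and a fixed level-$l$ slot. Draw $f'$ from $F_{\theta'}$ with fresh randomness.

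The owner of $f'$ does not gain by reporting $f$. The two tasks have the same distribution, so prices cancel in expectation, and
$$\mathbb E\langle f,\psi_f\rangle=\mathbb E\langle f',\psi_{f'}\rangle\ge\mathbb E\langle f',\psi_f\rangle=\mathbb E\langle F_{\theta'},\psi_f\rangle .$$
Use (9) and average over the two slots to obtain
$$\sum_i\mu_i(C_{ij}-C_{il})(V_{ij}-V_{il})\ge-o(1).$$
The terms with $i<j$ vanish. Dividing by $\mu_j$ leaves
$$V_{jl}\le V_{jj}+\sum_{i>j}4^{j-i}C_{il}(V_{il}-V_{ij})+o(1).$$
Multiply by $D_l$, sum over $l>j$, and add $2D_jV_{jj}$ to both sides. Using (10), and $D_i\le D_j/2$ for $i>j$,
$$\begin{aligned}
y_j&\le3D_j|V_{jj}|+\sum_{i>j}4^{j-i}\big(y_i+3D_i|V_{ij}|\big)+o(1)\\
&\le\tfrac72r_j+\sum_{i>j}4^{j-i}y_i+o(1).
\end{aligned}$$
Finally, sum over $j\in[K]$. By Step 1 and (10),
$$\frac K3\le\frac23\sum_jy_j\le\frac72\sum_jr_j+o(1)\le\frac{7\Lambda}{\ln N}+o(1).$$
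Hence $\Lambda\ge(K/21-o(1))\ln N$. For large $N$ this is at least $\frac K{22}\ln(2N+2)=\frac K{22}\ln|\mathcal H|$. ∎
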